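# Eigenvalue Asymptotics for Multivariate Smoothing Splines at Random Data Points

Claude

*Autonomous unpublished manuscript*

Let $n$ points be drawn independently and uniformly from a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. Let $\mu_{in}$ be the eigenvalues of $n\Gamma$, where $\Gamma$ is the energy matrix of the thin plate spline of order $m>d/2$. We show that the rescaled spectrum converges to a law which depends only on $m$ and $d$ and has a bounded density. For $i/n$ bounded away from one, with probability tending to one as $i\to\infty$, we obtain

$$\mu_{in}=c\,i^{2m/d}\Big[1+\frac{\pi d}{2m}\cot\Big(\frac{\pi d}{2m}\Big)\frac in+R\Big].$$

Here $c$ is Weyl's constant, and $R=O((i/n)^2+i^{-1/d})$ up to logarithmic factors. The results also hold for Matérn kernels of every real order $m>d/2$. With modified constants and $i^{-1/2d}$ in place of $i^{-1/d}$, they extend to Lipschitz design densities bounded away from zero.

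## 1. INTRODUCTION

Let $t_1,\dots,t_n$ be distinct points of a bounded domain $\Omega\subset\mathbb R^d$, and let $m>d/2$ be an integer. The energy matrix of the thin plate spline is defined by

$$y^T\Gamma y=\min\Big\{\sum_{i_1,\dots,i_m=1}^d\int_{\mathbb R^d}|\partial_{i_1}\cdots\partial_{i_m}u|^2:\ u(t_j)=y_j,\ 1\le j\le n\Big\}.\tag{1.1}$$

The smoothing spline with parameter $\lambda$ sends the data $z$ to the fitted values $A(\lambda)z$, where $A(\lambda)=(I+n\lambda\Gamma)^{-1}$. Its degrees of freedom and its average variance at the data points are therefore determined by the eigenvalues $\mu_{1n}\le\dots\le\mu_{nn}$ of $n\Gamma$.

Utreras [16, Theorem 5.3], settling a conjecture of Wahba [17], proved that for quasi-uniform points the nonzero eigenvalues satisfy

$$c\,i^{2m/d}\le\mu_{in}\le C\,i^{2m/d}.\tag{1.2}$$

Independent random points are not quasi-uniform. Our purpose is to replace (1.2), for such points, by an asymptotic formula which covers the spectrum up to any fixed proportion of $n$ and exhibits the effect of the sampling.

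We work with a class of kernels containing (1.1). From now on $d\ge2$ and $m>d/2$ is real. Let $\kappa\ge0$ be an integer, and let $S\ge0$ be an even function such that

$$|\xi|^{2\kappa}S(\xi)\in L^1_{\rm loc}(\mathbb R^d),\qquad S(\xi)=|\xi|^{-2m}\big(1+O(|\xi|^{-2})\big)\quad(|\xi|\to\infty).\tag{1.3}$$

Let $\mathscr P_{\kappa-1}$ be the polynomials of degree less than $\kappa$, and let $M$ be its dimension. On the vectors $c$ with $\sum c_jq(t_j)=0$ for all $q\in\mathscr P_{\kappa-1}$, consider the form

$$\mathcal K(c)=(2\pi)^{-d}\int S(\xi)|\hat c(\xi)|^2\,d\xi,\qquad \hat c(\xi)=\sum_jc_je^{-i\xi\cdot t_j}.\tag{1.4}$$

For $n>M$ points in general position it has eigenvalues $k_1\ge\dots\ge k_{n-M}>0$. We put $\mu_{in}=0$ for $i\le M$, and $\mu_{M+j,n}=n/k_j$.

For $S=|\xi|^{-2m}$ and $\kappa=m$, the matrix $\Gamma$ is the pseudoinverse of $\mathcal K$ (cf. [7]), so the two definitions of $\mu_{in}$ agree. For $S=(b^2+|\xi|^2)^{-m}$, $b>0$, and $\kappa=0$, the $k_j$ are the eigenvalues of a Matérn kernel matrix. For $S=|\xi|^{-d-1}$ and $\kappa=1$, the form is a negative multiple of that of the distance matrix $[\,|t_j-t_k|\,]$.

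Write $\beta=d/2m\in(0,1)$ and $w=(2\pi)^{-d}V_d$, where $V_d$ is the volume of the unit ball.

**THEOREM 1.1.** *Let $d\ge2$ and $m>d/2$. There is a strictly increasing Lipschitz function $F$ from $[0,\infty)$ onto $[0,1)$, depending only on $m$ and $d$, with the following properties.*

(i) *We have $\tau F'(\tau)\le F(\tau)/(1-\beta)$ almost everywhere, and as $\tau\to0$,*

$$F(\tau)=w\tau-\pi\beta^2\cot(\pi\beta)\,(w\tau)^2+O\big(\tau^3\log^5(1/\tau)\big).\tag{1.5}$$

(ii) *Let $S$ satisfy* (1.3), *and let $\Omega$ be a bounded Lipschitz domain. Let the $t_j$ be independent, with a density $p$ which is Lipschitz and bounded away from zero on $\Omega$. Put*

$$F_p(\tau)=\int_\Omega p\,F(\tau p^{\beta-1}),\qquad I_p=\int_\Omega p^\beta,\qquad r_p=I_p^{-2}\int_\Omega p^{2\beta-1}.$$

*Let $\delta_i=i^{-1/d}\log^{3d+2}i$ if $p$ is constant, and $\delta_i=i^{-1/2d}\log^{3d+2}i$ otherwise. Fix $x_0<1$. For $2\le i\le x_0n$, with probability at least $1-C\exp(-\log^2i)$,*

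$$F_p\big(\mu_{in}^{\beta}/n\big)=\frac in\big(1+O(\delta_i)\big)\tag{1.6}$$

*and*

$$\mu_{in}=\Big(\frac{i}{wI_p}\Big)^{2m/d}\Big[1+r_p\,\pi\beta\cot(\pi\beta)\,\frac in+O\Big(\frac{i^2}{n^2}\log^5\frac{2n}{i}+\delta_i\Big)\Big].\tag{1.7}$$

*The constants do not depend on $i$ or $n$.*

For constant $p$ we have $r_p=1$, and the remainder in (1.7) is $o(i/n)$ throughout the range $n^{d/(d+1)+\varepsilon}\le i=o(n)$. In this range random sampling raises the eigenvalues if $m>d$ and lowers them if $m<d$. The effect of order $i/n$ vanishes exactly when $m=d$, as for the classical thin plate spline in the plane. Since $F_p^{-1}$ is unbounded, the upper bound in (1.2) fails for a positive proportion of the indices, whatever its constant.

The proof exploits the homogeneity of the thin plate energy, which makes a change of spectral level equivalent to a change in the density of the points. Section 2 collects the tools. In Section 3 we bound the effect on the spectrum of cutting the domain into pieces. Section 4 constructs $F$, and Section 5 proves (1.5). In Section 6 we prove the theorem and compare it with earlier work.

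## 2. BASIC PROPERTIES

We identify Hermitian forms with matrices, and write $N(K;\theta)$ for the number of eigenvalues of $K$ greater than $\theta$. For nonnegative $K,K'$ and positive $\theta,\theta'$,

$$N(K+K';\theta+\theta')\le N(K;\theta)+N(K';\theta'),\qquad N(K;\theta)\le\theta^{-1}\operatorname{Tr}K.\tag{2.1}$$

A perturbation of rank $r$, or a restriction to a subspace of codimension $r$, changes $N$ by at most $r$.

We decompose the homogeneous kernel into local pieces, in the manner of Fefferman and de la Llave [8]. Let $\psi$ be the multiple of $\exp(-1/(1-|x|^2))1_{|x|<1}$ for which

$$\int_0^\infty r^{2m}\hat\psi(r\xi)^2\,\frac{dr}r=|\xi|^{-2m}.\tag{2.2}$$

This function belongs to the Gevrey class of order two, so $|\hat\psi(\xi)|\le C\exp(-c|\xi|^{1/2})$. Put $\psi_{y,r}(x)=r^{m-d}\psi((x-y)/r)$. For a finite set $X$ and a measurable family $\mathcal E$ of open balls $B(y,r)$ with bounded radii, define

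$$K[\mathcal E](c)=\iint_{\mathcal E}\Big|\sum_{x\in X}c_x\psi_{y,r}(x)\Big|^2\,\frac{dy\,dr}{r}.\tag{2.3}$$

We write $K_Q$ when $\mathcal E$ consists of all balls contained in a cube $Q$. The following properties are immediate.

- The form increases with $\mathcal E$. Adding a point to $X$ increases $N(K[\mathcal E];\theta)$ by $0$ or $1$.
- If the radii are at most $h$, the diagonal entries are at most $Ch^{2m-d}$.
- Dilating $X$ and $\mathcal E$ by a factor $s$ multiplies the form by $s^{2m-d}$.

We also use (2.3) on the torus $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$, with radii at most $L/20$.

Now let $X$ be a Poisson process with intensity measure $\rho\sigma$, where $\sigma$ is finite and has a density. Put $D_xf=f(X\cup\{x\})-f(X)$. For functionals growing at most exponentially in $\#X$, the differentiation and Mecke formulas [11] read

$$\partial_\rho E_\rho f=\int E_\rho D_xf\,d\sigma,\qquad E_\rho\sum_{x\in X}g(x,X\setminus\{x\})=\rho\int E_\rho\,g(x,X)\,d\sigma.\tag{2.4}$$

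For $f>0$, Wu's inequality [20] states that

$$E_\rho[f\log f]-E_\rho f\,\log E_\rho f\le\rho\int E_\rho[D_xf\;D_x\log f]\,d\sigma.\tag{2.5}$$

**LEMMA 2.1.** *If $\mathcal N$ is a functional with $D_x\mathcal N\in\{0,1\}$, then for every real $s$,*

$$\log E_\rho e^{s\mathcal N}\le s\,E_{\rho e^s}\mathcal N.$$

*Proof.* We use a variant of Herbst's argument. Let $g(s,\rho)=s^{-1}\log E_\rho e^{s\mathcal N}$, with $g(0,\rho)=E_\rho\mathcal N$. For $f=e^{s\mathcal N}$ we have $D_xf\,D_x\log f=sD_xf$. Hence (2.4) and (2.5) give $\partial_sg\le\rho\,\partial_\rho g$. It follows that $g(u,\rho e^{s-u})$ is nonincreasing in $u$. Compare $u=s$ with $u=0$, and multiply by $s$. ∎

Finally, we need the matrix Bernstein inequality with intrinsic dimension [15, Chap. 7]. Let $Z_j$ be independent centered self-adjoint operators with $\|Z_j\|\le b$ and $\sum EZ_j^2\le V$, where $\|V\|\le v$. Then

$$P\Big(\Big\|\sum Z_j\Big\|>s\Big)\le C\Big(1+\frac{\operatorname{Tr}V}{v}\Big)\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).\tag{2.6}$$

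It passes from matrices to a separable Hilbert space by finite-dimensional compression.

## 3. LOCAL AND GLOBAL COUNTING FUNCTIONS

We give each point a weight $a$. The essential feature of the next lemma is that its error does not grow as $a\to0$, that is, as the points become dense.

**LEMMA 3.1.** *Let $X$ be a finite Poisson process in $\mathbb R^d$, or in $\mathbb T_L$ with $L\ge20$, whose intensity is at most $C_0/a$. Let the balls of $\mathcal E$ have radii at most $\Lambda$, where $\Lambda\ge2$. Let $\Sigma$ be a closed set covered by $P$ unit balls, and let $\mathcal E'$ consist of the balls of $\mathcal E$ which miss $\Sigma$. Then*

$$E\,N(aK[\mathcal E];1)\le E\,N(aK[\mathcal E'];1-1/\Lambda)+CP\log^{3d+1}\Lambda,\tag{3.1}$$

*where $C$ depends only on $m,d,C_0$.*

*Proof.* Put $R=\lceil\log_2(2\Lambda)\rceil$, $d_0=3\sqrt d$ and $W=(R+3)d_0$. Call a ball *far* if its distance from $\Sigma$ exceeds $W$. Divide the other balls of $\mathcal E$ into $\mathcal E_1$, with radius greater than one, and $\mathcal E_0$, with radius at most one.

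(a) *Large balls.* Group $\mathcal E_1$ into cells, each having radii in $(2^{j-1},2^j]$ and centers in one dyadic cube of side $2^j$. There are at most $CP\log^{d+1}\Lambda$ cells.

All the functions $\psi_{y,r}$ of a cell are supported in the concentric cube $Q^*$ of side $3\cdot2^j$. Their Fourier series on $Q^*$, truncated at indices $|k|\le C\log^2\Lambda$, have uniform error at most $\Lambda^{-d-1}$. Restrict $c$ to be orthogonal to these exponentials times $1_{Q^*}$. This imposes $C\log^{2d}\Lambda$ conditions per cell.

Both the measure of the cell and $E\,a\#(X\cap Q^*)$ are at most $C\Lambda^d$. After the restriction, each cell therefore contributes at most $C\Lambda^{-2}$ to the expected trace of $aK[\mathcal E_1]$. By (2.1),

$$E\,N\big(aK[\mathcal E_1];1/(2\Lambda)\big)\le CP\log^{3d+1}\Lambda.\tag{3.2}$$

(b) *Small balls.* For each unit dyadic cube $q$, consider the balls of $\mathcal E_0$ centered in $q$. Let $A_q'$ be the contribution to $aK[\mathcal E]$ of those which miss $\Sigma$, and let $A_q''$ be that of the others. These matrices are nonnegative, are supported on $X\cap3q$, and have expected trace at most $C$. At most $CPW^d$ cubes occur.

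Delete from each matrix its spectral components with eigenvalue above a small constant $c_d$. The expected total rank deleted is at most $CPW^d$. Let $A'$ and $A''$ be the respective sums of what remains.

The cubes $3q$ have bounded overlap, so we can choose $c_d$ with $\|A'+A''\|\le1/4$. Neither matrix connects points more than $d_0$ apart. Moreover, $A''$ is supported within distance $d_0$ of $\Sigma$.

(c) *Elimination of the strip.* Put

$$T'=aK[\text{far}]+A'\le aK[\mathcal E'],\qquad T=T'+A'',\qquad\theta=1-1/(2\Lambda).$$

Let the index $1$ refer to the points within distance $W$ of $\Sigma$, and the index $2$ to the others. Far balls contribute only to $T_{22}$, so $T_{11}$ and $T_{12}$ have norm at most $1/4$. Taking a Schur complement gives $N(T;\theta)=N(\widetilde T;\theta)$, where

$$\widetilde T=T_{22}+\sum_{j\ge0}\theta^{-j-1}T_{21}T_{11}^jT_{12}.$$

The same holds for $T'$. We have $T_{22}=T'_{22}$. The terms with $j\le R$ also agree, because $R+1$ steps of length $d_0$ cannot lead from the second set to the support of $A''$. Thus $\|\widetilde T-\widetilde T'\|\le2^{-R}$. Writing $I_2$ for the projection on the second set, we get

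$$N(T;\theta)\le N(T'+2^{-R}I_2;\theta)\le N(T';1-1/\Lambda).$$

Together with (3.2) and the rank bound in (b), this proves (3.1). ∎

The lemma will play the part of Courant's Dirichlet–Neumann bracketing [6], which is not directly available for nonlocal energies.

## 4. THE LIMIT LAW

Let $X$ have constant intensity $\rho$, and put $e(h;\rho,a)=E\,N(aK_Q;1)$ for a cube $Q$ of side $h$.

**THEOREM 4.1.** *There is a strictly increasing Lipschitz function $F$ from $[0,\infty)$ onto $[0,1)$, with $\tau F'\le F/(1-\beta)$ almost everywhere, such that*

$$\mathcal F(\rho,a):=\lim_{h\to\infty}h^{-d}e(h;\rho,a)=\rho F(a^\beta\rho^{\beta-1}).\tag{4.1}$$

*Moreover, almost everywhere,*

$$0\le\mathcal F,\ a\,\partial_a\mathcal F,\ \rho\,\partial_\rho\mathcal F\le C(a\rho)^\beta.\tag{4.2}$$

*If $a\rho\le C_0$ and $h\ge1$, then*

$$0\le h^d\mathcal F(\rho,a)-e(h;\rho,a)\le Ch^{d-1}\log^{3d+1}(2h).\tag{4.3}$$

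*Proof.* (a) *Existence and scaling.* For disjoint cubes $Q_j\subset Q$ we have $K_Q\ge\bigoplus K_{Q_j}$. Hence $e(h')\ge\lfloor h'/h\rfloor^de(h)$. The limit therefore exists and equals $\sup_hh^{-d}e(h)\le\rho$. Dilation by $\rho^{1/d}$ gives (4.1), with $F(\tau)=\mathcal F(1,\tau^{1/\beta})$.

The function $\mathcal F$ is nondecreasing in both $a$ and $\rho$. By (4.1), the first fact says that $F$ is nondecreasing, and the second says that $F(\tau)\tau^{-1/(1-\beta)}$ is nonincreasing. Thus $F$ is locally Lipschitz on $(0,\infty)$, and $\tau F'\le F/(1-\beta)$.

(b) *Rate.* Apply Lemma 3.1 to a cube of side $2h$, with $\Lambda=2h$ and with $\Sigma$ the faces of its $2^d$ subcubes. We get

$$e\big(2h;\rho,a(1-1/(2h))\big)\le2^de(h;\rho,a)+Ch^{d-1}\log^{3d+1}(2h).$$

Iterating over $h,2h,4h,\dots$ gives, for $h\ge2$,

$$\mathcal F\big(\rho,a(1-1/h)\big)\le h^{-d}e(h;\rho,a)+Ch^{-1}\log^{3d+1}(2h).\tag{4.4}$$

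Take $h=2$ and $a\rho=2$, and bound $e$ by the expected trace. This gives $\mathcal F(\rho,1/\rho)\le C$, that is, $F(\tau)\le C\tau$. By (a), $F$ is globally Lipschitz and (4.2) holds. Now (4.3) follows from (4.2) and (4.4).

(c) *Total mass.* Take $\rho=1$. Consider the vectors supported on points which are more than $2r$ from $\partial Q$ and from all other points. On these, $K_Q\ge cr^{2m-d}I$. Hence $F(\infty)\ge\exp(-V_d(2r)^d)$ for every $r>0$, and $F(\infty)=1$.

(d) *Strict monotonicity.* Take $\rho=1$ and $0<\varepsilon<\theta$. It suffices to show that, for large $Q$, the expected number of eigenvalues of $K_Q$ in $[\theta-\varepsilon,\theta+\varepsilon]$ is at least a positive constant times $|Q|$.

Fix an integer $J>2m$. For a finitely supported $c$ annihilating $\mathscr P_{J-1}$, let

$$u_c(x)=\iint\psi_{y,r}(x)\sum_{x'}c_{x'}\psi_{y,r}(x')\,\frac{dy\,dr}r,$$

the integral being taken over all balls. By Taylor's formula, the integral of the absolute value over radii greater than $R\ge1$ is $O(R^{2m-d-J})=O(R^{-d})$. In particular $u_c(x)=O(|x|^{-d})$ at infinity, and the same bound holds for any subfamily of balls.

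Let $c$ be the unit vector with alternating signs on the vertices of a regular $2J$-gon. It annihilates $\mathscr P_{J-1}$. By rotational symmetry, $u_c$ equals a positive multiple of $c$ on the vertices. Dilate the polygon so that this multiple is $\theta$.

Adjoin, with zero coefficients, a $\mathscr P_{J-1}$-unisolvent set so distant that $u_c$ has Euclidean norm less than $\varepsilon/4$ on it. Every sufficiently small perturbation of the resulting configuration then carries a unit vector $c$ which annihilates $\mathscr P_{J-1}$ and satisfies $\|u_c-\theta c\|\le\varepsilon/2$ on that configuration.

Place as many disjoint cubes of side $R$ in $Q$ as a regular grid allows. Call such a cube *good* if its points form one of these perturbations, translated to its center. For large fixed $R$ this event has positive probability.

Passing from all balls to those contained in $Q$ changes $u_c$ on the configuration by $O(R^{-d})$. The points outside the good cube are independent of it, and they contribute $O(R^{-d})$ to $E\|K_Qc\|^2$. For large $R$ we conclude that

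$$E\big[\|(K_Q-\theta)c\|^2\,\big|\,\text{good}\big]\le\varepsilon^2/2.$$

Let $\Pi$ be the spectral projection of $K_Q$ for our interval. Then $\|\Pi c\|^2\ge1-\varepsilon^{-2}\|(K_Q-\theta)c\|^2$. The vectors belonging to distinct good cubes are orthonormal, so $E\operatorname{Tr}\Pi$ is at least half the expected number of good cubes. ∎

The bound on $F'$ is an estimate of the type introduced by Wegner [18] for random operators. It will be important that (4.2) is uniform as the points become dense.

We next pass to general domains and kernels. Let $\mathcal K_L$ be the form (1.4) with $S$ replaced by $S_L(\xi)=L^{2m}S(L\xi)$. On $\mathbb T_L$ define

$$K^{\rm per}(c)=L^{-d}\sum_{0\ne\xi\in(2\pi/L)\mathbb Z^d}|\xi|^{-2m}|\hat c(\xi)|^2.$$

Put $\epsilon(L)=L^{-1}\log^{3d+2}L$ if $p$ is constant, and $\epsilon(L)=L^{-1/2}\log^{3d+2}L$ otherwise.

**THEOREM 4.2.** *Let $1/2\le a\rho\le2$, and let $L$ be sufficiently large. Under the hypotheses of Theorem* 1.1(ii), *if $X$ is Poisson on $L\Omega$ with intensity $\rho p(x/L)$, then*

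$$E\,N(a\mathcal K_L;1)=L^d\int_\Omega\mathcal F(\rho p,a)+O\big(L^d\epsilon(L)\big).\tag{4.5}$$

*If $X$ is Poisson on $\mathbb T_L$ with intensity $\rho$, then*

$$E\,N(aK^{\rm per};1)=L^d\mathcal F(\rho,a)+O(L^{d-1}\log^{3d+2}L).\tag{4.6}$$

*The constants and the lower bound on $L$ do not depend on $a$ or $\rho$.*

*Proof.* (a) Let $K^*$ be the form (2.3) for all balls of radius at most $L/20$. By Plancherel's theorem it has the form (1.4), with spectral density $S^*$ equal to the integral (2.2) truncated at $L/20$. For $|\xi|\ge L^{-1/2}$, both $S_L$ and $S^*$ equal $|\xi|^{-2m}(1+O(1/L))$.

For $|\xi|<L^{-1/2}$, take $J=\lceil C\sqrt L\,\rceil$ with $C$ large. On $L\Omega$, the function $e^{i\xi\cdot x}$ differs from its Taylor polynomial of degree $J-1$ by at most $(\sqrt L|\xi|/2)^J$. By (1.3), on the vectors annihilating $\mathscr P_{J-1}$ the low frequency parts of $a\mathcal K_L$ and $aK^*$ have expected trace at most $L^{C}4^{-J}\le1/L$.

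This subspace has codimension $O(L^{d/2})=O(L^{d-1})$. By (2.1), the left side of (4.5) therefore lies, up to $O(L^{d-1})$, between the two numbers $E\,N(aK^*;1\pm C/L)$.

(b) Let $h_*=L/10$ if $p$ is constant, and $h_*=\sqrt L$ otherwise. Let $\mathcal D$ be the family of maximal open dyadic cubes in $L\Omega$ with side between $1$ and $h_*$. Apart from those of the largest admissible size, the cubes of side $h$ lie within distance $Ch$ of the boundary, so there are $O((L/h)^{d-1})$ of them. Consequently

$$\sum_{Q\in\mathcal D}h_Q^{d-1}\le P:=C\big(L^{d-1}\log L+L^d/h_*\big).$$

The set $\Sigma=\overline{L\Omega}\setminus\bigcup\mathcal D$ is covered by $CP$ unit balls. A ball which misses $\Sigma$ and meets $L\Omega$ lies in one cube of $\mathcal D$. Lemma 3.1 and the inequality $K^*\ge\bigoplus K_Q$ thus reduce our count, with error $O(P\log^{3d+1}L)$, to sums of the form

$$\sum_{Q\in\mathcal D}E\,N(aK_Q;1\pm C/L).$$

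On each cube, compare the intensity with its maximum and minimum. Their ratio is $1$ if $p$ is constant, and $1+O(L^{-1/2})$ otherwise. Now (4.2) and (4.3) give (4.5).

(c) On the torus the frequencies $|\xi|<L^{-1/2}$ contribute a form of rank $O(L^{d/2})$, which replaces the Taylor argument in (a). In (b) we take $10^d$ cubes of side $L/10$. This gives (4.6). ∎

## 5. DENSE DATA AND THE SECOND TERM

Let $X$ be Poisson on $\mathbb T_L$ with intensity $1/\tau$. In $\ell^2((2\pi/L)\mathbb Z^d\setminus\{0\})$ put

$$v_x=\big(L^{-d/2}|\xi|^{-m}e^{-i\xi\cdot x}\big)_\xi,\qquad B=\tau\sum_{x\in X}v_xv_x^*,\qquad B_0=\int v_xv_x^*\,dx=\operatorname{diag}(|\xi|^{-2m}).$$

The nonzero eigenvalues $b_j$ of $B$ are those of $\tau K^{\rm per}$. For all $s,\tau,L>0$,

$$\big|L^{-d}E\,N(B;1/s)-\tau^{-1}F(\tau s^\beta)\big|\le CL^{-1/2}s^{\beta-1/4m}.\tag{5.1}$$

Indeed, if $s^{1/2m}L$ is large, dilate by $s^{1/2m}$ and apply (4.6). Otherwise both terms on the left are $O(s^\beta)$, since $E\operatorname{Tr}B=CL^{2m}$.

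Let $\zeta=e^{i\eta}$ with $0<\eta\le\pi$. We use principal logarithms and powers, and note that

$$|1-\zeta b|\asymp|1-b|+\eta\qquad(b\ge0).\tag{5.2}$$

Define

$$\phi_L(\tau,\zeta)=L^{-d}E\sum_j\log(1-\zeta b_j),\qquad\Phi(z)=-\int_0^\infty F(s^\beta)\frac{z\,ds}{s(s-z)}.$$

Since $\log(1-\zeta b)=-\int_{1/b}^\infty\zeta\,ds/(s(s-\zeta))$, estimate (5.1) gives

$$\big|\phi_L(\tau,\zeta)-\tau^{-1}\Phi(\zeta\tau^{1/\beta})\big|\le CL^{-1/2}/\eta.\tag{5.3}$$

Put $\gamma=\pi w/\sin\pi\beta$ and $\ell=\log(1/\tau)$.

**LEMMA 5.1.** *If $\tau$ is small, $\tau^{-29}\le L\le\tau^{-31}$ and $\frac12\tau^2\ell^4\le\eta\le\pi$, then*

$$\partial_\tau\phi_L(\tau,\zeta)=-\tfrac12\beta^2\gamma^2(-\zeta)^{2\beta}+O(\tau\ell^4/\eta).\tag{5.4}$$

*Proof.* (a) *An exact formula.* Put $G(\zeta)=v_0^*(1-\zeta B)^{-1}v_0$ and $Y=\tau\zeta G(\zeta)$. Adding a point at $0$ replaces $B$ by $B^+=B+\tau v_0v_0^*$ and multiplies $\det(1-\zeta B)$ by $1-Y$. Also

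$$\tau\zeta\,v_0^*(1-\zeta B^+)^{-1}v_0=\frac{Y}{1-Y}.\tag{5.5}$$

Increasing the new weight continuously from zero shows that the sum of logarithms changes by the principal value of $\log(1-Y)$.

The parameter $\tau$ enters through the intensity $1/\tau$ and through the weight. We differentiate the first by the first formula in (2.4), and the second by (5.5) and the Mecke formula. Translation invariance gives

$$\partial_\tau\phi_L=-\tau^{-2}E\Big[\log(1-Y)+\frac Y{1-Y}\Big].\tag{5.6}$$

If $|Y|\le1/2$, the bracket equals $\frac12Y^2+O(|Y|^3)$. It is always bounded by a fixed power of $1/\tau$, by (5.2), (5.5) and $\|v_0\|^2=CL^{2m-d}$. We may therefore discard events whose probability is a sufficiently high power of $\tau$.

(b) *A good event.* For $\eta\ge\tau$ put

$$D=|1-\zeta B_0|^{-1/2},\qquad g_x=Dv_x,\qquad Z=D(B-B_0)D.$$

Comparing sums with integrals, with error $O(L^{-1}\eta^{-2})$, we find

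$$\|g_x\|^2=L^{-d}\sum_{\xi\ne0}\frac1{\big||\xi|^{2m}-\zeta\big|}\le C\ell$$

and

$$G_0:=L^{-d}\sum_{\xi\ne0}\frac1{|\xi|^{2m}-\zeta}=\beta\gamma(-\zeta)^{\beta-1}+O(\tau).\tag{5.7}$$

Moreover, $\|DB_0D\|\le C/\eta$.

Except with probability smaller than any power of $\tau$, we have $|\tau L^{-d}\#X-1|\le\tau^2$. Condition on such a value of $\#X$. Up to a term of norm $O(\tau^2/\eta)$, the operator $Z$ is then a sum of independent centered copies of $\tau g_xg_x^*$.

We can apply (2.6) with $b=C\tau\ell$, $V=C\tau\ell\,DB_0D$ and $v=C\tau\ell/\eta$. The ratio $\operatorname{Tr}V/v$ is at most $CL^d\ell$. Hence the event

$$\|Z\|\le\delta:=C_1\ell\sqrt{\tau/\eta}\tag{5.8}$$

fails with probability at most any prescribed power of $\tau$, provided $C_1$ is large. Fix such a $C_1\ge1$, and let $\eta_0=4C_1^2\tau\ell^2$. Then $\delta\le1/2$ for $\eta\ge\eta_0$.

(c) *The case $\eta\ge\eta_0$.* The operator $U=D(1-\zeta B_0)D$ is unitary, and $G=g_0^*(U-\zeta Z)^{-1}g_0$. On the event (5.8),

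$$G=G_0+G_1+O(\ell\delta^2),\qquad G_1=\zeta g_0^*U^{-1}ZU^{-1}g_0=O(\ell\delta).$$

The variable $G_1$ is a centered Poisson sum, with variance at most $C\tau\ell^4L^d$. By Cauchy–Schwarz, its expectation over the good event is negligible. The expectation of $G^2$ over that event is therefore $G_0^2+O(\ell^2\delta^2)$. Since $|Y|\le C\tau\ell$ there, (5.6) and (5.7) give (5.4).

(d) *The case $\eta<\eta_0$.* Let $\zeta_0=e^{i\eta_0}$, and let $\mathcal G$ be the event (5.8) for $\zeta_0$. This event is translation invariant. On it we have $|G(\zeta_0)|\le C\ell$. We also have $B_0-B\le\frac12|1-\zeta_0B_0|\le\frac12(1+B_0)$, so that

$$B_0\le2B+1.\tag{5.9}$$

Let $f(b)=(|1-b|+\eta)^{-1}$ for $|1-b|\le\eta_0$, and $f(b)=0$ otherwise. We have $\operatorname{Im}(1-\zeta_0b)^{-1}=b\sin\eta_0/|1-\zeta_0b|^2$. Thus (5.2) gives, for $b\ge0$,

$$\Big|\frac1{1-\zeta b}-\frac1{1-\zeta_0b}\Big|\le Cf(b)+C\operatorname{Im}\frac1{1-\zeta_0b},\qquad f(b)\le C\frac{\eta_0}\eta\operatorname{Im}\frac1{1-\zeta_0b}.$$

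With $\Theta=v_0^*f(B)v_0$, the spectral theorem yields

$$|G(\zeta)|\le C(\ell+\Theta),\qquad\Theta\le C\ell\eta_0/\eta\qquad\text{on }\mathcal G.\tag{5.10}$$

In particular $|Y|\le C\tau^2\ell^3/\eta\le1/2$ on $\mathcal G$.

The mean of $\Theta$ is much smaller than this bound. By (5.1) and the Lipschitz continuity of $F$,

$$L^{-d}E\,\#\{j:|1-b_j|\le s\}\le C(s+L^{-1/2})\qquad(s\le1/4).$$

Translation invariance and (5.9) now give

$$E[1_{\mathcal G}\Theta]=L^{-d}E\big[1_{\mathcal G}\operatorname{Tr}f(B)B_0\big]\le5L^{-d}E\operatorname{Tr}f(B)\le C\ell.$$

Combining this with (5.10), we obtain

$$E[1_{\mathcal G}|G(\zeta)|^2]\le C\ell^2\eta_0/\eta\le C\tau\ell^4/\eta.$$

By (5.6), the left side of (5.4) is $O(\tau\ell^4/\eta)$. The main term is of this order too, because $\eta<\eta_0$. ∎

For $\eta<\eta_0$ the lemma gives only an upper bound on the derivative. By homogeneity, however, this is also a derivative in the complex spectral variable. We can therefore integrate it towards the real axis, and the factor $1/\eta$ costs only a logarithm.

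**THEOREM 5.2.** *The function $F$ satisfies* (1.5).

*Proof.* Put $y=(-z)^\beta$ and $H(y)=\Phi(z)/y$. The function $H$ is analytic in the sector $|\arg y|<\pi\beta$. For $y=\tau(-\zeta)^\beta$, inequality (5.3) reads

$$\phi_L(\tau,\zeta)=(-\zeta)^\beta H(y)+O(L^{-1/2}/\eta).\tag{5.11}$$

Since $F(\tau)\le C\tau$, we have $|H(y)|\le C/\eta$, with the corresponding bound in the conjugate half of the sector. Cauchy's estimate then gives $|H''(y)|\le C\tau^{-2}\eta^{-3}$.

Let $\eta\ge\eta_1:=\tau^2\ell^4$. Fix $L=\tau^{-30}$ and average (5.4) over the interval $[\tau,\tau+\tau^{10}]$. By (5.11) and the bound on $H''$, the resulting difference quotient is $(-\zeta)^{2\beta}H'(y)+O(\tau^2)$. Therefore

$$H'(y)=-\tfrac12\beta^2\gamma^2+O(\tau\ell^4/\eta),\qquad\eta_1\le\eta\le\pi.\tag{5.12}$$

For fixed $L$ and $\tau\to0$, the law of large numbers gives $B\to B_0$ in mean, in the trace norm. Hence

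$$\phi_L(\tau,-1)\to L^{-d}\sum_{\xi\ne0}\log(1+|\xi|^{-2m}).$$

As $L\to\infty$ this sum tends to $\gamma$. By (5.11), $H(\tau)\to\gamma$ as $\tau\to0$.

Now integrate (5.12) along the positive axis from $0$ to $\tau$, and then along the arc $|y|=\tau$ from $\eta=\pi$ to $\eta=\eta_1$. At the end point,

$$\Phi(\tau^{1/\beta}e^{i\eta_1})=\gamma y-\tfrac12\beta^2\gamma^2y^2+O(\tau^3\ell^5).\tag{5.13}$$

Replacing $y$ by $\tau e^{-i\pi\beta}$ changes the right side by $O(\tau\eta_1)$.

The imaginary part of the left side, multiplied by $-1/\pi$, is the Poisson integral at $e^{i\eta_1}$ of $g(s)=F(\tau s^\beta)1_{s>0}$. As $F$ is Lipschitz,

$$|g(s)-g(1)|\le C\tau\min(|s-1|,|s-1|^\beta).$$

The Poisson integral thus equals $F(\tau)+O(\tau\eta_1\ell)$. Taking imaginary parts in (5.13) gives

$$F(\tau)=\frac{\gamma\sin\pi\beta}{\pi}\,\tau-\frac{\beta^2\gamma^2\sin2\pi\beta}{2\pi}\,\tau^2+O(\tau^3\ell^5),$$

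which is (1.5). ∎

Weighting the perturbation by the distance to the spectral level, as in step (b) of Lemma 5.1, is a device of relative perturbation theory [9, 14]. Matrix concentration is used for a similar purpose in the study of the weakly disordered Anderson model [2].

## 6. EIGENVALUE BOUNDS FOR RANDOM DATA POINTS

*Proof of Theorem* 1.1. Part (i) is contained in Theorems 4.1 and 5.2.

For (ii), let $\tau$ range over a bounded interval and suppose that $L=(n\tau)^{1/d}$ is large. Put $a=\tau$, $\rho=1/\tau$ and $\mathcal N(X)=N(a\mathcal K_L;1)$. A change of variables in (1.4) gives

$$\#\{j:\mu_{jn}^\beta<n\tau\}=M+\mathcal N(\{Lt_1,\dots,Lt_n\}).$$

The admissible vectors for $X$ form a subspace of codimension at most one among those for $X\cup\{x\}$. Hence $D_x\mathcal N\in\{0,1\}$.

Let $s=\epsilon(L)$. By (4.1), (4.2) and (4.5),

$$E_{\rho e^u}\mathcal N=nF_p(\tau)+O(sL^d)\qquad(|u|\le2s).$$

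Apply Lemma 2.1, with both signs, and Markov's inequality. For each of the intensity parameters $\rho e^{\pm s}$ we get $|\mathcal N-nF_p(\tau)|\le CsL^d$, except with probability $2\exp(-s^2L^d)$.

Realize these two processes as the first $n_\pm$ terms of the sequence $(Lt_j)$, where $n_\pm$ are Poisson variables with means $ne^{\pm s}$, independent of the sequence. Then $n_-\le n\le n_+$, except with probability $2\exp(-cs^2n)$. By monotonicity,

$$\big|\#\{j:\mu_{jn}^\beta<n\tau\}-nF_p(\tau)\big|\le CL^d\epsilon(L),\tag{6.1}$$

except with probability $C\exp(-cL^d\epsilon(L)^2)$. Since $d\ge2$, this probability is at most $C\exp(-c\log^{6d+4}L)$.

The function $F_p$ is an increasing homeomorphism of $[0,\infty)$ onto $[0,1)$, and $F_p(\tau)\asymp\tau$ on bounded intervals. For large $i\le x_0n$, define $\tau_\pm$ by

$$nF_p(\tau_\pm)=i(1\pm C'\delta_i).$$

Then $\tau_\pm$ is bounded and $n\tau_\pm\asymp i$. If $C'$ is large, (6.1) shows that fewer than $i$ of the numbers $\mu_{jn}^\beta/n$ lie below $\tau_-$, and at least $i$ lie below $\tau_+$. This proves (1.6) with the stated probability. Bounded values of $i$ are covered by enlarging $C$ in the probability bound.

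Finally, with $y=wI_p\tau$, expansion (1.5) gives

$$F_p(\tau)=y-r_p\pi\beta^2\cot(\pi\beta)\,y^2+O\big(y^3\log^5(1/y)\big).$$

For small $i/n$, solve (1.6) for $y$ and raise to the power $1/\beta$ to obtain (1.7). For the other indices, (1.7) follows from the boundedness of $\tau_+$. ∎

The leading term in (1.7) is that of the limiting integral operator, which goes back to Weyl and, for kernels of this type, to Widom [19]. Koltchinskii and Giné [10] proved that the spectra of kernel matrices converge to that of the integral operator. Relative error bounds were given by Braun [5] and by Barzilai and Shamir [1]. Bounds obtained by comparing the empirical and continuous inner products on $i$ eigenfunctions are of order at best $\sqrt{i/n}$. Formula (1.7) shows that, in the range stated after the theorem, the true deviation is of order $i/n$ when $m\ne d$, and smaller when $m=d$.

Finer perturbation results for covariance operators are known under sub-Gaussian or relative gap hypotheses [9, 14]. Our coefficient agrees with what Lawley's bias formula [12] for well separated Gaussian sample eigenvalues suggests, if its sum is formally replaced by

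$$\operatorname{p.v.}\int_0^\infty\frac{du}{u^{1/\beta}-1}=-\pi\beta\cot\pi\beta.$$

Here, however, the shift exceeds the mean eigenvalue spacing by a factor of order $i^2/n$ when $m\ne d$, and no separation is assumed.

High density expansions for Euclidean random matrices were derived heuristically by Mézard, Parisi and Zee [13]. Distance matrices were studied in a similar spirit by Bogomolny, Bohigas and Schmit [3]. Bordenave [4] proved limit laws and high density asymptotics of spectral measures, including for kernels whose range shrinks with the spacing of the points. We know of no earlier proof, for $d\ge2$ and the kernels (1.3), of the bounded density in Theorem 1.1 or of the second term for individual eigenvalues in the range above. We do not obtain $F$ in closed form, nor do we locate the last $o(n)$ eigenvalues.

The error bounds of [16] assume $n\lambda^{d/2m}\ge1$. For random points, our result gives the exact limits of the traces used there when $n\lambda^{d/2m}$ stays of order one.

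**COROLLARY 6.1.** *Assume the hypotheses of Theorem* 1.1(ii), *with $t_1,t_2,\dots$ an infinite independent sequence. Almost surely, whenever $i/n\to x\in(0,1)$,*

$$n^{-2m/d}\mu_{in}\longrightarrow\big(F_p^{-1}(x)\big)^{2m/d}.$$

*For thin plate splines, if $n\lambda^{d/2m}\to s\in(0,\infty)$, then almost surely*

$$\frac1n\operatorname{Tr}A(\lambda)^k\longrightarrow\int_0^\infty\frac{dF_p(\tau)}{\big(1+(s\tau)^{2m/d}\big)^k},\qquad k=1,2,\dots.$$

*Proof.* The failure probabilities in Theorem 1.1 are summable over all pairs $(i,n)$ with $i/n$ in a compact subinterval of $(0,1)$. The Borel–Cantelli lemma and (1.6) give the first assertion. It implies that the empirical distribution of the numbers $\mu_{in}^\beta/n$ converges weakly to $F_p$, and this gives the second. ∎
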